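# Linear Convergence of the Multipliers in Augmented Lagrangian Methods at Degenerate Local Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar proved local linear convergence of the augmented Lagrangian method (ALM) for minimizing $f_0(x)+g(F(x))$, with $g$ convex and fully amenable, under strong variational sufficiency. We show that the multipliers converge linearly without local convexity or any growth in $x$. For data with Lipschitz gradients, it is enough that the minimizer forms a local saddle point, uniformly, with its multipliers near a given one, and that the multipliers satisfy an error bound which is automatic for fully amenable $g$. The minimizer may be nonisolated and the multipliers nonunique or critical. The results are local and require suitable penalties and stepsizes. In general the subproblems must be approximately minimized over a ball. For analytic data and piecewise linear-quadratic $g$, localized approximate stationary points suffice, the contraction factor is $O(1/r)$ in the penalty $r$, and the distance to the primal solution set tends to zero R-linearly. We also prove that the saddle condition is necessary for convergence that is uniform in the starting point, and we determine which $g$ always yield such convergence.

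**Keywords:** *augmented Lagrangians, generalized nonlinear programming, linear convergence, local saddle points, variational sufficiency, critical multipliers, nonisolated minimizers, calmness*

## 1 Introduction

The rate at which the multiplier method of Hestenes [12] and Powell [20] converges has two traditional explanations. In convex programming it comes from quadratic growth of a dual function [22], [18], [6]. In nonconvex programming it comes from second-order sufficient conditions on the primal problem [3]. Rockafellar [25] joined the two by constructing a local dual problem, and he obtained linear rates under a strong second-order condition. Our purpose is to remove that condition.

The problem is

$$(P)\qquad \text{minimize } \varphi(x,u)=f_0(x)+g(F(x)+u)\ \text{ subject to } u=0,$$

where $g$ is closed, proper and convex on $\mathbb R^m$, while $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^{1+}$, meaning that their derivatives are locally Lipschitz continuous. Put $L(x,y)=f_0(x)+y\cdot F(x)$. For $r>0$, the augmented Lagrangian is the $\mathcal C^{1+}$ function

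$$l_r(x,y)=\min_u\Big\{\varphi(x,u)-y\cdot u+\frac r2|u|^2\Big\}.\tag{1.1}$$

The minimizing $u$ is unique. It is characterized by the first of the following relations, and it yields the other two [26, 2.26]:

$$w:=y-ru\in\partial g(F(x)+u),\qquad \nabla_yl_r(x,y)=-u,\qquad \nabla_xl_r(x,y)=\nabla_xL(x,w).\tag{1.2}$$

We fix a pair $(\bar x,\bar y)$ satisfying the first-order conditions, which say that $\bar y\in Z$ in the notation

$$\begin{gathered}\bar u=F(\bar x),\qquad A=\nabla F(\bar x),\qquad \mu=\varphi(\bar x,0),\\ G=\partial g(\bar u),\qquad Z=\{y\in G\mid \nabla_xL(\bar x,y)=0\}.\end{gathered}\tag{1.3}$$

Then $\nabla_xL(\bar x,y)=A^*(y-\bar y)$. Also $l_r(\bar x,y)\le\mu$, with equality for $y\in G$. Distance to a set and projection on it are written $d_Z$, $P_Z$, and so on.

**Algorithm.** Given a closed ball $\mathcal X$ around $\bar x$, penalties $r_k>0$ and stepsizes $r'_k>0$, the method is

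$$x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal X}l_{r_k}(x,y^k),\qquad y^{k+1}=y^k-r'_ku^{k+1},\qquad u^{k+1}=-\nabla_yl_{r_k}(x^{k+1},y^k).\tag{1.4}$$

Except in Section 3, a point $x^{k+1}\in\mathcal X$ is accepted when

$$2r'_k\Big[l_{r_k}(x^{k+1},y^k)-\min_{\mathcal X}l_{r_k}(\cdot,y^k)\Big]\le\varepsilon_k^2\,|y^{k+1}-y^k|^2.\tag{1.5}$$

This is implied by criterion (1.15b) of [25], and we do not need the $\varepsilon_k$ to be summable. A run is *exact* if $\varepsilon_k\equiv0$.

A nonnegative sequence tends to 0 *Q-linearly at the rate* $\rho<1$ if it is eventually 0 or the upper limit of the ratios of successive terms is at most $\rho$. It does so *R-linearly* if it is majorized by such a sequence.

**The saddle condition.** We say that the *saddle condition* holds at level $\bar r\ge0$ if there are closed balls $\mathcal X$ around $\bar x$ and $\mathcal Y$ around $\bar y$ such that

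$$E(x,u,z):=\varphi(x,u)-\mu-z\cdot u+\frac{\bar r}2|u|^2\ \ge0\quad\text{for } x\in\mathcal X,\ u\in\mathbb R^m,\ z\in Z\cap\mathcal Y.\tag{1.6}$$

This $\mathcal X$ is then the ball used in (1.4). For $\bar r>0$, the condition says that $(\bar x,z)$ is a saddle point of $l_{\bar r}$ on $\mathcal X\times\mathbb R^m$ for each $z\in Z\cap\mathcal Y$. For a single multiplier, such conditions go back to [21].

By [24, Theorems 1 and 2], *variational sufficiency* means that $l_{\bar r}(\cdot,y)$ is convex on $\mathcal X$ for all $y\in\mathcal Y$, for suitable $\bar r$, $\mathcal X$ and $\mathcal Y$. *Strong* variational sufficiency means that these functions are uniformly strongly convex. Since $\nabla_xl_{\bar r}(\bar x,z)=0$ for $z\in Z$, the weaker of the two already implies (1.6). For $\mathcal C^2$ data and piecewise linear-quadratic $g$, the ordinary second-order sufficient condition implies it too [10, Section 4]. But (1.6) asks for neither convexity nor strictness.

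**The multiplier error bound.** Our other assumption involves only first derivatives at the single point $\bar x$:

$$d_Z(y)\le\kappa\Big(|\nabla_xL(\bar x,y)|+\operatorname{dist}(\bar u,\partial g^*(y))\Big)\quad\text{for some $\kappa$ and all $y$ near }\bar y.\tag{1.7}$$

This is calmness of the multiplier mapping, which is also assumed in [11]. It can often be read from $g$ alone. Call $g$ *polyhedrally calm* at $\bar u$ for $\bar y$ if $G$ agrees near $\bar y$ with a polyhedral convex set and $\partial g$ is calm there, that is,

$$d_G(y)\le\kappa\operatorname{dist}(\bar u,\partial g^*(y))\quad\text{for some $\kappa$ and all $y$ near }\bar y.\tag{1.8}$$

Hoffman's bound [13] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. When $G$ is polyhedral near $\bar y$, it gives $d_Z(y)=O(d_G(y)+|A^*(y-\bar y)|)$ near $\bar y$. Hence *polyhedral calmness implies (1.7) for all $f_0$ and $F$*.

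A fully amenable $g$, which is locally a convex piecewise linear-quadratic function composed with a $\mathcal C^2$ mapping under a constraint qualification, is polyhedrally calm [25, Corollary 4.1.1 and Example 5.1]. In particular, (1.7) is no restriction in nonlinear programming.

**Results and earlier work.** Linear convergence is proved in [25] under strong variational sufficiency, with $G$ polyhedral and $\partial g$ calm. Wang, Ding, Zhang and Zhao [27] developed that approach for semidefinite programming. A second line of work starts from the ordinary second-order sufficient condition. It is due to Fernández and Solodov [9] for nonlinear programming, and to Hang and Sarabi for piecewise linear-quadratic $g$ [10] and for $\mathcal C^2$-decomposable $g$ with calm multipliers [11]. For equality constraints, Izmailov, Kurennoy and Solodov [14] need only a noncritical multiplier, and $\bar x$ need not be a minimizer. Each of these results assumes second-order nondegeneracy in $x$.

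Theorem 2.2 gives Q-linear convergence of $y^k$ from (1.6) and (1.7) alone, for $y^0$ near $\bar y$ and an explicit range of parameters. In the locally convex setting of [25], it removes the word "strong" and the need for the tightest stopping criterion, (1.15c), used there.

Theorem 3.2 assumes analytic data and piecewise linear-quadratic $g$. It obtains the familiar factor $O(1/r_k)$ from (1.6), with the subproblems solved only to approximate stationarity. It rests on a stability property of multipliers, Theorem 3.1, which holds even when the primal solutions have no Lipschitzian stability. Section 4 shows in what sense the saddle condition and polyhedral calmness are necessary.

Some conclusions are weaker than under second-order sufficiency. We do not get Q-linear convergence of the pairs $(x^k,y^k)$. Primal rates need an extra assumption such as analyticity, and they concern the distance to the solution set. The factor in Theorem 2.2 is at best of order $r_k^{-1/2}$; the order $1/r_k$ is proved only in Corollary 2.2.1 and Theorem 3.2.

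**Outline.** Section 2 treats approximate minimization, and Section 3 treats approximate stationarity. Section 4 contains the converse results, and Section 5 the examples.

## 2 Linear convergence from the saddle condition

In convex duality, smoothness of the primal problem produces growth in the dual. This principle lies behind [17], [6] and [25, Theorem 4.2]. We apply it to a convex model of $(P)$ and carry the outcome back to $(P)$, uniformly in $r$. The saddle condition is not yet needed.

**Theorem 2.1** (guaranteed decrease of the augmented Lagrangian)**.** *Under (1.7) there are positive constants $a$, $\kappa_0$ and $\lambda$ with the following property. For every $r>0$ and every $y$ with $|y-\bar y|\le\lambda$, there is a point $\hat x$ such that*

$$|\hat x-\bar x|\le\kappa_0|y-\bar y|,\qquad l_r(\hat x,y)\le\mu-\frac{d_Z(y)^2}{2(r+a)}.\tag{2.1}$$

**Proof.** Let $e(\xi)=F(\bar x+\xi)-\bar u-A\xi$. Choose $H>0$ so that, for $|\xi|\le1$,

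$$f_0(\bar x+\xi)\le f_0(\bar x)+\nabla f_0(\bar x)\cdot\xi+\tfrac H2|\xi|^2,\qquad |e(\xi)|\le\tfrac H2|\xi|^2.$$

With $\Lambda=H(|\bar y|+3)$, define

$$q_0(y)=g^*(y)+g(\bar u)-y\cdot\bar u,\qquad q(y)=q_0(y)+\frac1{2\Lambda}|A^*(y-\bar y)|^2.\tag{2.2}$$

These closed convex functions are nonnegative and vanish at $\bar y$. Their proximal mappings therefore do not increase the distance to $\bar y$.

We first convert (1.7) into growth of $q$, in the spirit of [1]. For $y$ near $\bar y$, let $y'=(I+\partial q_0)^{-1}(y)$. Then $y-y'\in\partial q_0(y')=\partial g^*(y')-\bar u$, and the subgradient inequality gives $|y-y'|^2\le q_0(y)$. Applying (1.7) at $y'$, we get

$$d_Z(y)\le(1+\kappa+\kappa\|A\|)\sqrt{q_0(y)}+\kappa|A^*(y-\bar y)|.$$

Hence there are $a>0$ and $\lambda\in(0,1]$, with $\lambda\|A\|\le\Lambda$, such that $d_Z^2\le2aq$ on the ball of radius $\lambda$ around $\bar y$.

Fix $y$ in that ball and $r>0$. Put

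$$w=(I+r\partial q)^{-1}(y),\qquad \eta=\frac{y-w}r,\qquad \xi=-\frac{A^*(w-\bar y)}\Lambda,\qquad \nu=q(w)+\frac r2|\eta|^2.$$

We have $|w-\bar y|\le|y-\bar y|$, so $|\xi|\le\Lambda^{-1}\|A\||y-\bar y|\le1$. Since $\nu$ is the minimum of $q+\frac1{2r}|\cdot-y|^2$,

$$\frac1{2r}\ \ge\ \nu\ \ge\ \frac{d_Z(w)^2}{2a}+\frac{|y-w|^2}{2r}\ \ge\ \frac{d_Z(y)^2}{2(r+a)}.\tag{2.3}$$

From $\frac\Lambda2|\xi|^2\le\nu$ we also get $r|\xi|^2\le1/\Lambda$.

The inclusion $\eta\in\partial q(w)$ says that $w\in\partial g(\bar u+A\xi+\eta)$. Therefore

$$g(\bar u+A\xi+\eta)=g(\bar u)-q_0(w)+w\cdot(A\xi+\eta).$$

Take $\hat x=\bar x+\xi$ and insert $u=\eta-e(\xi)$ in (1.1). Using $\nabla_xL(\bar x,w)=-\Lambda\xi$ and $y=w+r\eta$, we obtain

$$l_r(\hat x,y)\le\mu-\nu-\tfrac\Lambda2|\xi|^2+\tfrac H2|\xi|^2+w\cdot e(\xi)+\tfrac r2|e(\xi)|^2.$$

Here $w\cdot e(\xi)\le(|\bar y|+1)\frac H2|\xi|^2$ and $\frac r2|e(\xi)|^2\le\frac{H^2}{8\Lambda}|\xi|^2\le\frac H2|\xi|^2$. By the choice of $\Lambda$, it follows that $l_r(\hat x,y)\le\mu-\nu$. Now (2.3) gives (2.1). □

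The saddle condition enters through an identity. For $u=-\nabla_yl_r(x,y)$ and any $z$,

$$l_r(x,y)=\mu+E(x,u,z)-(y-z)\cdot u+\frac{r-\bar r}2|u|^2.\tag{2.4}$$

Through it we compare the iterates only with solutions, as in the study of proximal methods under weak Minty conditions [8].

**Theorem 2.2** (linear convergence of the multipliers)**.** *Assume (1.6) and (1.7), and take $a$ from Theorem 2.1. There is $\delta>0$ for which the following holds. Let the parameters in (1.4) and (1.5) satisfy $c_k:=r_k-\bar r-\varepsilon_k^2r'_k>0$ and $\sup_k\rho_k<1$, where*

$$\rho_k=|1-\theta_k|+\theta_k\omega_k,\qquad \theta_k=\frac{r'_k}{c_k},\qquad \omega_k=\sqrt{1-\frac{c_k}{r_k+a}}.\tag{2.5}$$

*Then in every run with $|y^0-\bar y|\le\delta$, the sequence $y^k$ converges to some $y^\infty\in Z\cap\mathcal Y$, and for all $k$,*

$$d_Z(y^{k+1})\le\rho_k\,d_Z(y^k),\qquad |y^k-y^\infty|\le2\,d_Z(y^k).\tag{2.6}$$

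*Moreover $|y^k-y^\infty|\to0$ Q-linearly at the rate $\limsup_k\rho_k$.*

**Proof.** Choose $\delta\le\lambda$ so that the $\delta$-ball around $\bar y$ lies in $\operatorname{int}\mathcal Y$ and the $\kappa_0\delta$-ball around $\bar x$ lies in $\mathcal X$. Acceptable iterates always exist, because $\mathcal X$ is compact.

Suppose $|y^k-\bar y|\le\delta$. Drop the indices, writing $y=y^k$, $y^+=y^{k+1}$, $u=u^{k+1}$ and $D=d_Z(y)$. Note that $P_Z(y)\in\mathcal Y$. By (1.5) and (2.1),

$$l_r(x^{k+1},y)\le\mu-\frac{D^2}{2(r+a)}+\frac{\varepsilon^2r'}2|u|^2.$$

Together with (2.4), this gives

$$(y-z)\cdot u\ \ge\ E(x^{k+1},u,z)+\frac{D^2}{2(r+a)}+\frac c2|u|^2\quad\text{for } z\in Z\cap\mathcal Y.\tag{2.7}$$

Since $E\ge0$, the point $\hat y=y-cu$ satisfies

$$|\hat y-z|^2\le|y-z|^2-(1-\omega^2)D^2.$$

For $z=P_Z(y)$ this reads $|\hat y-z|\le\omega D$, whence

$$(1-\omega)D\le c|u|\le(1+\omega)D.\tag{2.8}$$

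Because $y^+=(1-\theta)y+\theta\hat y$, we have

$$|y^+-z|^2\le|y-z|^2-\theta(1-\omega^2)D^2-\theta(1-\theta)c^2|u|^2.$$

Use the lower bound in (2.8) if $\theta\le1$, and the upper bound if $\theta>1$. In either case the result is

$$|y^+-z|^2\le|y-z|^2-(1-\rho^2)D^2\quad\text{for } z\in Z\cap\mathcal Y.\tag{2.9}$$

Taking $z=\bar y$ shows by induction that the iterates stay in the $\delta$-ball. Taking $z=P_Z(y)$ gives the first inequality in (2.6).

The rest of the proof uses only that inequality and the fact that $|y^k-z|$ is nonincreasing for each $z\in Z\cap\mathcal Y$. All iterates after $y^k$ lie within $d_Z(y^k)$ of $P_Z(y^k)$. So the sequence converges to some $y^\infty\in Z\cap\mathcal Y$, and the second inequality in (2.6) holds.

Unless the sequence is eventually constant, write $y^k=y^\infty+t_kn_k$ with $t_k>0$ and $|n_k|=1$. From $|y^\infty-z|\le|y^k-z|$ we get $n_k\cdot(z-y^\infty)\le t_k/2$ for $z\in Z\cap\mathcal Y$. Since $y^\infty\in\operatorname{int}\mathcal Y$, every cluster point $n$ of $\{n_k\}$ is normal to $Z$ at $y^\infty$. (For the proximal point algorithm this directional behavior was found in [23].) Then $d_Z(y^\infty+t_kn)=t_k$, so that $1\ge d_Z(y^k)/t_k\ge1-|n_k-n|$. Consequently

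$$d_Z(y^k)/|y^k-y^\infty|\to1,\tag{2.10}$$

and the rate passes from $d_Z(y^k)$ to $|y^k-y^\infty|$. □

Two stepsize rules deserve mention. The rule $r'_k=(r_k-\bar r)/(1+\varepsilon_k^2)$ makes $\theta_k=1$. It meets the hypotheses whenever $\inf_kr_k>\bar r$ and the tolerances $\varepsilon_k$ are merely bounded. The traditional rule $r'_k=r_k$, with $\varepsilon_k\equiv\varepsilon<\frac12$, meets them for all large penalties, since $\rho_k\to\varepsilon/(1-\varepsilon)$ as $r_k\to\infty$. Under either rule the convergence is superlinear if $r_k\to\infty$ and $\varepsilon_k\to0$.

Local convexity improves the rate.

**Corollary 2.2.1** (variational sufficiency without its strong form)**.** *In Theorem 2.2, suppose that $\bar r>0$ and that $l_{\bar r}(\cdot,y)$ is convex on $\mathcal X$ for all $y\in\mathcal Y$. Let $r'_k=r_k-\bar r\to c_\infty\in(0,\infty]$ and $\varepsilon_k\to0$. Then $y^k\to y^\infty$ Q-linearly at the rate $1/(1+bc_\infty)$, where $b=1/(2(\bar r+a))$.*

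**Proof.** Let $\hat h(y)=\min_{\mathcal X}l_{\bar r}(\cdot,y)$. This concave function has maximum value $\mu$, attained throughout $Z\cap\mathcal Y$. By Theorem 2.1, $\hat h\le\mu-b\,d_Z^2$ on the $\delta$-ball around $\bar y$.

Let $s=r'_k$, and let $y'$ maximize $\hat h-\frac1{2s}|\cdot-y^k|^2$ over $\mathcal Y$. Then $|y'-\bar y|\le\delta$. Estimate (2.19) of [25], whose proof needs only the assumed convexity and $y'\in\operatorname{int}\mathcal Y$, bounds $|y^{k+1}-y'|^2$ by the left side of (1.5). With (2.9), this gives $|y^{k+1}-y'|\le2\varepsilon_kd_Z(y^k)$.

The optimality of $y'$ shows that $\eta=(y'-y^k)/s$ satisfies

$$\eta\cdot(z-y')\ge\mu-\hat h(y')\ge b\,d_Z(y')^2\quad\text{for } z\in Z\cap\mathcal Y.$$

The choice $z=P_Z(y')$ gives $|\eta|\ge b\,d_Z(y')$. The choice $z=P_Z(y^k)$ then gives

$$d_Z(y^k)^2=|z-y'+s\eta|^2\ge(1+bs)^2d_Z(y')^2.$$

Thus $d_Z(y^{k+1})\le[(1+bs)^{-1}+2\varepsilon_k]\,d_Z(y^k)$, and (2.10) finishes the proof. □

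For a given growth constant $b$, the rate in [25, Theorem 3.2] is $(1+b^2c_\infty^2)^{-1/2}$, which is no smaller.

We turn to the primal iterates. Under (1.6), the minimizers in $(P)$ relative to $\mathcal X$ form the set $S=\{x\in\mathcal X\mid\varphi(x,0)=\mu\}$. For $z\in Z\cap\mathcal Y$, the continuous function

$$\psi_z(x)=l_{\bar r+1}(x,z)-\mu=\min_u\{E(x,u,z)+\tfrac12|u|^2\}\tag{2.11}$$

is nonnegative on $\mathcal X$, and its zero set there is $S$.

**Theorem 2.3** (primal consequences)**.** *In Theorem 2.2, let $\rho$ be any Q-linear rate for $y^k\to y^\infty$.*

(a) *One has $u^k\to0$ and $\varphi(x^k,u^k)\to\mu$ R-linearly at the rate $\rho$, and $d_S(x^k)\to0$.*

(b) *If $d_S^{\,p}\le C\psi_{y^\infty}$ on $\mathcal X$ for some $C,p>0$, then $d_S(x^k)\to0$ R-linearly at the rate $\rho^{2/p}$. Such $C$ and $p$ exist whenever $f_0$ and $F$ are real-analytic on a neighborhood of $\mathcal X$ and $g$ is semialgebraic.*

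**Proof.** Since $\omega_k\le\rho_k$, the numbers $c_k=(1-\omega_k^2)(r_k+a)$ are bounded away from 0. Taking $z=y^\infty$ in (2.7) therefore yields

$$|u^{k+1}|^2+E(x^{k+1},u^{k+1},y^\infty)=O(|y^k-y^\infty|^2).\tag{2.12}$$

This gives the rates in (a). It also gives $\psi_{y^\infty}(x^{k+1})=O(|y^k-y^\infty|^2)$, so $d_S(x^k)\to0$ by compactness, and the rate in (b) follows.

For the last assertion, a Moreau envelope of a semialgebraic function is semialgebraic, so $\psi_{y^\infty}$ is continuous and subanalytic on $\mathcal X$. Łojasiewicz's inequality [4, Section 6] says that such a function on a compact subanalytic set dominates, in absolute value, a positive multiple of some power of the distance to its zero set. □

Under strong variational sufficiency, $S=\{\bar x\}$ and $p=2$, so $x^k$ inherits the dual rate, as in [25].

## 3 Stationary subproblem solutions for analytic data

Without convexity, criterion (1.5) is hard to verify, and a local solver may return only an approximate stationary point. This section shows that such points suffice under the standing assumptions

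$$\begin{gathered}\text{(1.6) holds,}\qquad g\text{ is piecewise linear-quadratic,}\\ f_0\text{ and }F\text{ are real-analytic on a neighborhood of }\mathcal X.\end{gathered}\tag{3.1}$$

Then $g$ is continuous relative to its closed domain, $G$ and $Z$ are polyhedral, and $\operatorname{gph}\partial g$ is a finite union of polyhedra [26, 10.21, 12.30]. Condition (1.7) holds automatically.

We will use the curve selection lemma [15]: if a point lies in the closure of a semianalytic set, there is a real-analytic curve, defined for $t$ near 0, which passes through that point at $t=0$ and lies in the set for $t>0$.

**Theorem 3.1** (stability of multipliers at degenerate minimizers)**.** *Assume (3.1). For every $K>0$ there are $\delta_0>0$ and $C\ge1$ with the following property. Suppose that $|x-\bar x|$, $|u|$ and $|w-\bar y|$ are at most $\delta_0$, and that, with $v=\nabla_xL(x,w)$,*

$$w\in\partial g(F(x)+u),\qquad |v|\le K|u|,\qquad |v|\,|x-\bar x|\le K|u|^2.\tag{3.2}$$

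*Then $z=P_Z(w)$ satisfies*

$$|w-z|\le C|u|,\qquad E(x,u,z)\le C|u|^2.\tag{3.3}$$

**Proof.** *Step 1: for pairs $(\zeta,w)$ and $(\zeta',w')$ in $\operatorname{gph}\partial g$ near $(\bar u,\bar y)$,*

$$d_G(w)=O\big(|\zeta-\zeta'|+d_G(w')\big).\tag{3.4}$$

The two pairs lie in polyhedral pieces $Q$ and $Q'$ of the graph that contain $(\bar u,\bar y)$. There are finitely many choices of these, so we may fix one. The polyhedron

$$\Omega=\{(\zeta,w,\zeta',w')\in Q\times Q'\mid\zeta=\zeta',\ w'\in G\}$$

contains the base point $(\bar u,\bar y,\bar u,\bar y)$. By Hoffman's bound, our quadruple is within $O(|\zeta-\zeta'|+d_G(w'))$ of its projection $(\zeta_0,w_0,\zeta_0,w'_0)$ on $\Omega$. It is enough to show that $w_0\in G$.

The projection is near the base point, so doubling its displacement from the base point keeps it in the polyhedron $\Omega$. Thus $g$ has a common subgradient at $\bar u$ and $2\zeta_0-\bar u$, and it is affine on the segment joining them. The affine minorant of $g$ with slope $w_0$ that touches $g$ at the midpoint $\zeta_0$ must then agree with $g$ on the whole segment. Hence $w_0\in\partial g(\bar u)$.

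*Step 2: for $(x,u,w)$ near $(\bar x,0,\bar y)$ satisfying (3.2),*

$$|w-z|=O(\sigma),\quad\text{where }\ \sigma=\big(E(x,u,z)+\tfrac12|u|^2\big)^{1/2}.\tag{3.5}$$

Let $u'$ attain the minimum in (2.11), and put $w'=z-(\bar r+1)u'$. Then

$$\tfrac12|u'|^2\le\psi_z(x)\le\sigma^2,\qquad w'\in\partial g(F(x)+u'),\qquad \nabla\psi_z(x)=\nabla_xL(x,w').$$

Both $u'$ and $\nabla\psi_z(x)$ tend to 0 as $(x,z)\to(\bar x,\bar y)$, by the continuity of $\nabla l_{\bar r+1}$.

Let $\Lambda'>0$ be a Lipschitz constant for $\nabla l_{\bar r+1}$ on $\mathcal X\times\mathcal Y$. The point $x-\nabla\psi_z(x)/\Lambda'$ lies in $\mathcal X$, where $\psi_z\ge0$. The descent inequality therefore gives $|\nabla\psi_z(x)|^2\le2\Lambda'\psi_z(x)=O(\sigma^2)$. Since also $|v|\le K|u|=O(\sigma)$,

$$\nabla F(x)^*(w-z)=v-\nabla_xL(x,w')+\nabla F(x)^*(w'-z)=O(\sigma).$$

Step 1 gives $d_G(w)=O(|u-u'|+|w'-z|)=O(\sigma)$. By Hoffman's bound for $Z$,

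$$|w-z|=O\big(d_G(w)+|A^*(w-z)|\big)=O\big(\sigma+|x-\bar x|\,|w-z|\big).$$

For $x$ near $\bar x$ the last term can be absorbed on the left, which proves (3.5).

*Step 3: for the same triples, $E(x,u,z)=O(|u|^2)$.* In view of Step 2, this will finish the proof.

If it is false, there are triples satisfying (3.2) and tending to $(\bar x,0,\bar y)$ along which $E>0$ and $|u|^2/E\to0$. Along them $E\to0$, by the continuity of $g$ on its domain. Consider the set of all $(x,u,w,z,E,\tau)$ with $x\in\mathcal X$ that satisfy (3.2) and

$$z=P_Z(w),\qquad E=E(x,u,z)>0,\qquad \tau E=|u|^2.$$

It is semianalytic, because $g$, $\partial g$ and $P_Z$ have semialgebraic graphs. Its closure contains $(\bar x,0,\bar y,\bar y,0,0)$. Select an analytic curve from that point into the set. All estimates below refer to $t\searrow0$ along this curve.

Let $\beta\ge1$ be the order of vanishing of $E(t)$ at 0. Analyticity gives

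$$t\dot E=(\beta+o(1))E,\qquad t|\dot x|=O(|x-\bar x|),\qquad t|\dot u|=O(|u|).$$

We also have $|u|^2=\tau E=o(E)$, and hence $|w-z|=O(\sqrt E)$ by Step 2.

Put $\zeta(t)=F(x(t))+u(t)$. For $t>0$ the function $g(\zeta(t))$ is differentiable, since it differs from $E(t)$ by an analytic function. Its derivative is $w\cdot\dot\zeta$, because $s\mapsto g(\zeta(s))-w(t)\cdot\zeta(s)$ is minimized at $s=t$. Therefore

$$\dot E=v\cdot\dot x+(w-z)\cdot\dot u+\bar r\,u\cdot\dot u-\dot z\cdot u.$$

After multiplication by $t$, the first three terms on the right are $O(|u|^2)$ by (3.2), $O(\sqrt E\,|u|)$, and $O(|u|^2)$. All three are $o(E)$. Hence

$$-t\,\dot z\cdot u=(\beta+o(1))E.\tag{3.6}$$

It follows that $u\not\equiv0$ and $E=o(|u|)$. The order of vanishing $\alpha$ of $u(t)$ thus satisfies $1\le\alpha<\beta$.

We claim that $z^*=z-(t/\alpha)\dot z$ has $d_Z(z^*)=O(|u|)$. Describe $Z$ by finitely many affine inequalities $\chi\ge0$. For each of them, $s(t)=\chi(z(t))$ is analytic, it is nonnegative for $t>0$, and

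$$\chi(z^*)=s-t\dot s/\alpha.$$

If $s$ has order $\gamma<\alpha$, including the case $\gamma=0$, this equals $(1-\gamma/\alpha+o(1))s$, which is nonnegative. Otherwise it is $O(t^\alpha)=O(|u|)$. Hoffman's bound now proves the claim.

For small $t$, the point $\hat z=P_Z(z^*)$ lies in $\mathcal Y$. The saddle condition at $\hat z$, combined with (3.6), gives

$$0\le E(x,u,\hat z)=E-(\hat z-z)\cdot u=E+\frac t\alpha\,\dot z\cdot u+O(|u|^2)=\Big(1-\frac\beta\alpha+o(1)\Big)E.$$

This is impossible, since $E>0$ and $\beta>\alpha$. □

We now take the traditional stepsize $r'_k=r_k$ and replace (1.5) by

$$|x^{k+1}-\bar x|\le\delta,\qquad |y^{k+1}-y^k|\le\frac\delta2,\qquad |\nabla_xl_{r_k}(x^{k+1},y^k)|\le\frac K\delta\,|u^{k+1}|^2.\tag{3.7}$$

The first two conditions only localize the step. The third is a gradient test, quadratic in $u^{k+1}$ like criterion (1.16c) of [25].

**Theorem 3.2** (linear convergence with stationary points)**.** *Assume (3.1) and let $K>0$. There is $C\ge1$ such that the following holds for all sufficiently small $\delta>0$, when $r'_k=r_k\ge4C$.*

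(a) *In every run satisfying (3.7) with $|y^0-\bar y|\le\delta/2$, the conclusions of Theorem 2.2 hold with*

$$\rho_k=2C/r_k.$$

*The conclusions of Theorem 2.3 hold as well. In particular, $d_S(x^k)\to0$ R-linearly.*

(b) *Take $a$ from Theorem 2.1. If $K\ge8(a+\bar r)$, all $r_k\ge a+2\bar r$, and $y^0$ is close enough to $\bar y$, then a point satisfying (3.7) exists in every iteration, whichever such points were chosen earlier.*

**Proof.** Take $C$ and $\delta_0$ from Theorem 3.1. Let $\delta\le\delta_0$ be smaller than the radii of $\mathcal X$ and $\mathcal Y$.

(a) Suppose $|y^k-\bar y|\le\delta/2$. Write $y=y^k$, $x=x^{k+1}$, $u=u^{k+1}$, $r=r_k$ and $w=y^{k+1}=y-ru$. Then $|w-\bar y|\le\delta$ and $|u|\le\delta$, so (1.2) and (3.7) imply (3.2). Thus (3.3) holds for $z=P_Z(w)$.

For any $z'\in Z\cap\mathcal Y$ we have $0\le E(x,u,z')=E(x,u,z)+(z-z')\cdot u$. Therefore

$$(y-z')\cdot u=r|u|^2+(w-z)\cdot u+(z-z')\cdot u\ \ge\ (r-2C)|u|^2\ \ge\ \tfrac r2|u|^2.$$

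This says that $|w-z'|\le|y-z'|$, and so the iterates stay within $\delta/2$ of $\bar y$. With $z'=P_Z(y)$ it also gives $|u|\le2d_Z(y)/r$. Hence

$$d_Z(w)\le C|u|\le(2C/r)\,d_Z(y).$$

The last two paragraphs of the proof of Theorem 2.2 now apply.

Finally, $|z-y^\infty|\le|w-y^\infty|\le|y-y^\infty|$, so that

$$E(x,u,y^\infty)\le C|u|^2+|y-y^\infty|\,|u|.$$

This yields (2.12), from which Theorem 2.3 was derived.

(b) By the monotonicity just proved, we may assume that $y=y^k$ is as close to $\bar y$ as we wish. Let $D=d_Z(y)$. If $D=0$, the point $\bar x$ satisfies (3.7). So suppose that $0<D\le\delta/8$ and that the point $\hat x$ of Theorem 2.1 lies within $\delta/4$ of $\bar x$.

Put $c=r-\bar r$, so that $r+a\le2c$. By (2.4) with $z=P_Z(y)$, we have $l_r(\cdot,y)\ge\mu-D^2/(2c)$ on $\mathcal X$. Thus $\hat x$ minimizes $l_r(\cdot,y)$ over $\mathcal X$ to within

$$\Delta=\frac{D^2}{2c}-\frac{D^2}{2(r+a)}=\frac{(a+\bar r)D^2}{2c(r+a)}.$$

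Following Ekeland [7], let $x$ minimize $l_r(\cdot,y)+(2\Delta/\delta)|\cdot-\hat x|$ over the $\delta$-ball around $\bar x$. Then $|x-\hat x|\le\delta/2$. So $x$ is interior to that ball, and $|\nabla_xl_r(x,y)|\le2\Delta/\delta$.

Also $l_r(x,y)\le l_r(\hat x,y)$. For $u=-\nabla_yl_r(x,y)$, relations (2.1) and (2.4) then give

$$D|u|\ge\frac{D^2}{2(r+a)}+\frac c2|u|^2.$$

Hence $D\le2(r+a)|u|$ and $c|u|\le2D$. The first inequality gives $2\Delta\le8(a+\bar r)|u|^2\le K|u|^2$. The second gives $r|u|\le4D\le\delta/2$. Thus $x$ satisfies (3.7). □

## 4 Necessity of the assumptions

The estimates (2.6) are uniform in the starting point. For convergence of that kind the saddle condition cannot be weakened.

**Theorem 4.1** (necessity of the saddle condition)**.** *Let $\bar x$ be optimal in $(P)$ relative to the ball $\mathcal X$, and consider exact runs with constant parameters $r,r'>0$. The saddle condition holds at level $r$ in each of the following cases.*

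(a) *There is $C$ such that every $y^0$ near $\bar y$ starts a run with a limit $y^\infty$ and $|y^k-y^\infty|\le C\,d_Z(y^0)$ for all $k$.*

(b) *$Z=\{\bar y\}$, and some run has $(x^k,y^k)\to(\bar x,\bar y)$.*

**Proof.** In (a), start from $y^0=z\in Z$ near $\bar y$. Then $y^1=y^0$, so $u^1=0$ and $\min_{\mathcal X}l_r(\cdot,z)=\varphi(x^1,0)\ge\mu$. In (b), pass to the limit in $l_r(x^{k+1},y^k)\le l_r(x,y^k)$ to get $\mu\le l_r(x,\bar y)$ for $x\in\mathcal X$. □

Part (b) has a simple consequence in nonlinear programming with a unique multiplier. If one exact run with a fixed penalty converges to the solution pair, then for all sufficiently large penalties the multipliers converge linearly from every nearby start.

In [25, Section 5], model functions $g$ are sought which ensure linear convergence whatever the smooth data may be. For uniform convergence they can be identified exactly. We use a theorem of Mirkil [19]: a closed convex cone $N\subset\mathbb R^m$ is polyhedral if all its orthogonal projections are closed, or equivalently, if $N+V$ is closed for every subspace $V$.

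**Theorem 4.2** (the model functions that ensure linear convergence)**.** *For $\bar y\in\partial g(\bar u)$, the following are equivalent.*

(a) *$g$ is polyhedrally calm at $\bar u$ for $\bar y$.*

(b) *For every problem $(P)$ with this $g$ and every $\bar x$ such that $F(\bar x)=\bar u$, $\bar y\in Z$ and (1.6) holds, there are $r>0$, $C$ and $\rho<1$ for which all exact runs with $r_k=r'_k=r$ and $y^0$ near $\bar y$ satisfy $d_Z(y^k)\le C\rho^k\,d_Z(y^0)$.*

*The equivalence persists if (b) is restricted to strongly convex quadratic $f_0$ and affine $F$.*

**Proof.** Theorem 2.2 shows that (a) implies (b).

For the converse, let $V$ be a subspace of $\mathbb R^m$ with orthogonal projection $\Pi$. Take

$$f_0(x)=\tfrac12|x|^2-\bar y\cdot\Pi x,\qquad F(x)=\bar u+\Pi x,\qquad \bar x=0.$$

Then $Z=G\cap(\bar y+V^\perp)$, and (1.6) holds at level 0 by convexity. Define $q$ by (2.2) with $A=\Pi$ and $\Lambda=1$.

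For $w=(I+r\partial q)^{-1}(y)$, put $x=-\Pi(w-\bar y)$ and $u=(y-w)/r$. Then $w\in\partial g(F(x)+u)$ and $\nabla_xL(x,w)=0$. By (1.2), $x$ is the unique minimizer of the strongly convex function $l_r(\cdot,y)$, and it lies in $\mathcal X$ when $y$ is near $\bar y$. So the exact method is $y^{k+1}=(I+r\partial q)^{-1}(y^k)$, as in [22].

Uniform linear convergence forces an error bound, by a known argument (compare [16]). The step lengths are nonincreasing, and the first is at most $r\operatorname{dist}(0,\partial q(y^0))$. Choosing $j\ge1$ with $C\rho^j\le\frac12$, we get $\frac12d_Z(y^0)\le|y^j-y^0|$. Hence, with $\kappa=2jr$,

$$d_Z(y)\le\kappa\operatorname{dist}(0,\partial q(y))\quad\text{for $y$ near }\bar y.$$

For $V=\{0\}$ this is (1.8). For general $V$ we use the fact that $0\in\partial q_0(y)$ when $y\in G$, and obtain

$$d_Z(y)\le\kappa\,|\Pi(y-\bar y)|\quad\text{for $y\in G$ near }\bar y.\tag{4.1}$$

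It remains to deduce from (4.1), for all $V$, that $G$ is polyhedral near $\bar y$.

Let $N$ and $T$ be the normal and tangent cones to $G$ at $\bar y$. A vector $\zeta\in\operatorname{cl}(N+V)$ has $\zeta\cdot(z-\bar y)\le0$ for all $z\in Z$. By (4.1), the finite convex function

$$y\mapsto\kappa|\zeta|\,|\Pi(y-\bar y)|-\zeta\cdot(y-\bar y)$$

therefore has a local minimum over $G$ at $\bar y$. The optimality condition gives $\zeta\in N+V$. So $N+V$ is closed for every $V$, and Mirkil's theorem makes $N$, hence also $T$, polyhedral.

Next let $0\ne\eta\in T$, and take $V=\eta^\perp$. There are points $\bar y+t_i\eta+o(t_i)$ in $G$ with $t_i\searrow0$. By (4.1) they are within $o(t_i)$ of $Z=G\cap(\bar y+\mathbb R\eta)$. Hence $\bar y+t\eta\in G$ for some $t>0$. Applying this to a finite set of generators of $T$ shows, by convexity, that $G$ agrees with $\bar y+T$ near $\bar y$. □

## 5 Examples and conclusions

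In the first four examples $g$ is the indicator of $\{0\}$, and $r_k=r'_k=r$.

**Example 5.1** (linear convergence at a critical multiplier)**.** *Minimize $\frac12x_1^2+\frac12\vartheta(x_2)^2$ subject to $x_1+\vartheta(x_2)=0$, with $\vartheta(t)=t^3$. At $\bar x=0$, Theorems 2.2 and 3.2 apply, although second-order sufficiency, noncriticality and variational sufficiency all fail.*

**Detail.** Here $Z=\{0\}$, and (1.6) holds at level 0 because $f_0\ge0$. The Hessian of $L(\cdot,0)$ annihilates the tangent vector $(0,1)$, so the multiplier is critical and second-order sufficiency fails. At $(0,x_2)$, the second derivative of $l_r$ in $x_2$ is $6yx_2+O(x_2^4)$. This rules out local convexity for every $y\ne0$.

Exact runs have $y^{k+1}=\rho y^k$ with $\rho=1/(1+2r)$, and $x_1^k=\vartheta(x_2^k)=-y^k$. So $x^k\to0$ at the rate $\rho^{1/3}$, which is the rate in Theorem 2.3(b) for $p=6$. If instead $\vartheta(t)=\operatorname{sign}(t)e^{-1/t^2}$, the multipliers are unchanged, but $|x_2^k|$ is of order $k^{-1/2}$. Thus $\mathcal C^\infty$ data do not ensure a linear primal rate. □

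**Example 5.2** (nonisolated minimizers from factorization)**.** *Minimize $\langle B,UU^T\rangle$ over $U\in\mathbb R^{d\times s}$ subject to $\mathcal A(UU^T)=b$, where $B$ is symmetric and $\mathcal A$ is linear on symmetric matrices. Let $\bar U$ be feasible, and suppose that $W=B+\mathcal A^*\bar y$ is positive semidefinite with $W\bar U=0$. Then Theorem 3.2 applies if either $Z=\{\bar y\}$ or $\operatorname{rank}W+\operatorname{rank}\bar U=d$.*

**Detail.** We have $Z=\{z\mid(B+\mathcal A^*z)\bar U=0\}$. In both cases $B+\mathcal A^*z$ is positive semidefinite for $z\in Z$ near $\bar y$. In the second case this is because it vanishes on the range of $\bar U$ and remains positive definite on the orthogonal complement. Hence $L(U,z)\ge-z\cdot b=\mu$, which is (1.6) at level 0. All matrices $\bar UQ$ with $Q$ orthogonal are minimizers, and $s$ may exceed the rank of $\bar U$. □

**Example 5.3** (one saddle point is not enough)**.** *In minimizing $x^4$ subject to $x^3=0$, the pair $(0,0)$ is a global saddle point and (1.7) holds. Yet exact runs from small $y^0\ne0$ converge only sublinearly.*

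**Detail.** Here $Z=\mathbb R$, and the inequality in (1.6) fails for every $z\ne0$. In terms of $t=x^3$, the subproblem minimizes the strictly convex function $|t|^{4/3}+y^kt+\frac r2t^2$. This leads to $y^k=y^{k+1}+\frac{27}{64}r\,(y^{k+1})^3$. So $y^k\to0$ and $y^{k+1}/y^k\to1$. □

**Example 5.4** (the role of analyticity)**.** *Theorems 3.1 and 3.2 are false for $\mathcal C^\infty$ data.*

**Detail.** Minimize $\frac12(x_1+\vartheta(x_2))^2$ subject to $x_1=0$, with $\vartheta(t)=e^{-1/t^2}\sin(1/t)$. At the origin, $Z=\{0\}$ and (1.6) holds. There are arbitrarily small $t$ with $\vartheta'(t)=0\ne\vartheta(t)$. For $x=(0,t)$ and $y=-\vartheta(t)$, both gradients of $l_r$ vanish. A run obeying (3.7) can therefore stay forever at $y\notin Z$. □

**Example 5.5** (nonpolyhedral cones)**.** *Let $g$ be the indicator of the second-order cone in $\mathbb R^m$, $m\ge3$, and let $\bar u=0$. Then property (b) of Theorem 4.2 holds exactly when $\bar y$ is interior to the polar cone. For an individual problem with this $g$ and $\bar u$, or with $g$ the indicator of the semidefinite cone, Theorem 2.2 applies whenever (1.6) holds and $Z$ meets the relative interior of $G$.*

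**Detail.** In the first case $G$ is the polar cone and equals $\operatorname{dom}\partial g^*$, so (1.8) is trivial. That cone is polyhedral near $\bar y$ only if $\bar y$ is an interior point. This settles, for uniform convergence, the case left out of [25, Example 5.3].

For the semidefinite cone, (1.8) is known [5]. When the affine set $\bar y+\ker A^*$ meets the relative interior of $G$, the two sets are boundedly linearly regular [2], which means that $d_Z(y)=O(d_G(y)+|A^*(y-\bar y)|)$ on bounded sets. Together with (1.8), this gives (1.7). □

In summary, under the multiplier error bound, uniform linear convergence of the multipliers in exact runs with large penalties is equivalent, at a local minimizer, to the saddle condition. Growth of the augmented Lagrangian in $x$ is needed only to pass the rate on to the primal iterates.

## References

[1] Aragón Artacho, F. J., Geoffroy, M. H., "Characterization of metric regularity of subdifferentials," *J. Convex Analysis* **15** (2008), 365–380.

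[2] Bauschke, H. H., Borwein, J. M., Li, W., "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization," *Math. Programming* **86** (1999), 135–160.

[3] Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[4] Bierstone, E., Milman, P. D., "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* **67** (1988), 5–42.

[5] Cui, Y., Ding, C., Zhao, X., "Quadratic growth conditions for convex matrix optimization problems associated with spectral functions," *SIAM J. Optimization* **27** (2017), 2332–2355.

[6] Cui, Y., Sun, D., Toh, K.-C., "On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming," *Math. Programming* **178** (2019), 381–415.

[7] Ekeland, I., "On the variational principle," *J. Math. Anal. Appl.* **47** (1974), 324–353.

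[8] Evens, B., Pas, P., Latafat, P., Patrinos, P., "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605.

[9] Fernández, D., Solodov, M. V., "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM J. Optimization* **22** (2012), 384–407.

[10] Hang, N. T. V., Sarabi, M. E., "Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems," *SIAM J. Optimization* **31** (2021); arXiv:2010.11379.

[11] Hang, N. T. V., Sarabi, E., "Convergence of augmented Lagrangian methods for composite optimization problems," arXiv:2307.15627.

[12] Hestenes, M., "Multiplier and gradient methods," *J. Optimization Theory Appl.* **4** (1969), 303–320.

[13] Hoffman, A. J., "On approximate solutions of systems of linear inequalities," *J. Research Nat. Bur. Standards* **49** (1952), 263–265.

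[14] Izmailov, A. F., Kurennoy, A. S., Solodov, M. V., "Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption," *Comput. Optim. Appl.* **60** (2015), 111–140.

[15] Łojasiewicz, S., *Ensembles semi-analytiques*, IHÉS lecture notes, 1965.

[16] Luke, D. R., Teboulle, M., Thao, N. H., "Necessary conditions for linear convergence of iterated expansive, set-valued mappings," *Math. Programming* **180** (2020), 1–31.

[17] Luo, Z.-Q., Tseng, P., "On the convergence rate of dual ascent methods for linearly constrained convex minimization," *Math. of Operations Research* **18** (1993), 846–867.

[18] Luque, F. J., "Asymptotic convergence analysis of the proximal point algorithm," *SIAM J. Control Opt.* **22** (1984), 277–293.

[19] Mirkil, H., "New characterizations of polyhedral cones," *Canadian J. Math.* **9** (1957), 1–4.

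[20] Powell, M. J. D., "A method for nonlinear constraints in minimization problems," in *Optimization* (R. Fletcher, ed.), Academic Press, 1969, 283–298.

[21] Rockafellar, R. T., "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control* **12** (1974), 268–285.

[22] Rockafellar, R. T., "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. of Operations Research* **1** (1976), 97–116.

[23] Rockafellar, R. T., "Advances in convergence and scope of the proximal point algorithm," *J. Nonlinear and Convex Analysis* **22** (2021), 2347–2375.

[24] Rockafellar, R. T., "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality," *Math. Programming* **198** (2023), 159–194.

[25] Rockafellar, R. T., "Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming," *Math. Programming* **199** (2023), 375–420. Numbering follows the version of 26 February 2022.

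[26] Rockafellar, R. T., Wets, R. J-B, *Variational Analysis*, Springer-Verlag, 1998.

[27] Wang, S., Ding, C., Zhang, Y., Zhao, X., "Strong variational sufficiency for nonlinear semidefinite programming and its implications," *SIAM J. Optimization* **33** (2023); arXiv:2210.04448.
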